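# Connecting the NTK to the Renormalized NNGP: Langevin Learning Dynamics When the Data Size Is Proportional to the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Dynamical Kernel (NDK) theory of Avidan, Li and Sompolinsky describes how a wide network trained with Langevin dynamics passes from Neural Tangent Kernel (NTK) learning to the Neural Network Gaussian Process (NNGP) posterior. It holds the number of examples $P$ fixed as the width $N$ diverges, and leaves the regime $P\propto N$ open. Here we extend it to that regime, with proofs, for nonlinear networks with one hidden layer and for deep networks whose lower layers are infinitely wide. The predictor is still described by a Gaussian process, but its kernel is renormalized by two scalar functions, the correlation and the response of a readout weight. We obtain closed equations for them and bound the finite-width error. The original equations remain valid when the data size is $o(N)$, and can fail when it is of order $N$. For odd activations, at every positive temperature and every ratio $P/N$, the new dynamics converge to the kernel-renormalized Bayesian predictor previously proposed on equilibrium grounds.

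## I. Introduction

Wide neural networks are usually analyzed with a fixed training set and a diverging width. Gradient descent is then governed by the NTK [1], and Bayesian learning by the NNGP kernel [2]. Avidan, Li and Sompolinsky [3] joined these descriptions. By a replica calculation, they found that the output of a network trained with Langevin dynamics is a Gaussian process driven by a two-time kernel, the NDK. They posed the extension to data sizes proportional to the width as an open problem.

Much of the work on this regime concerns equilibrium. Li and Sompolinsky [4] found that the kernel of a linear network is rescaled by a data-dependent scalar. Pacelli et al. [5] extended this *kernel renormalization* to nonlinear networks through a heuristic Gaussian equivalence; see also [6, 7]. Dynamical equations have been derived by physics methods for linear networks [8], frozen random features [9] and one-pass learning [10]. Among rigorous results, [11] treats many examples with boundedly many hidden units, [12] gives a Gaussian approximation of gradient descent at fixed $P$, and [13] bounds the training loss of Langevin dynamics without identifying the predictor.

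We determine the predictor of a fully trained nonlinear network under Langevin dynamics at $P\propto N$.

1. We prove a Gaussian approximation with an explicit error bound, uniformly from bounded $P$ up to any fixed multiple of $N$ (Theorem 1). The inputs may be deterministic and may have pairwise overlaps of order one.

2. We identify a renormalized NDK, in which the prior correlation and response of the readout are replaced by self-consistent ones.

3. We show that the theory of [3] holds for data sizes $o(N)$, and that this range is sharp.

4. We prove that the dynamics, which start with the NTK, end at a kernel-renormalized NNGP posterior (Theorem 2). Neither stationarity nor a fluctuation-dissipation relation is assumed.

## II. Model

### A. Notations and Setup

As in [3], the network has $L$ hidden layers:
$$z^l=N_{l-1}^{-1/2}W^lx^{l-1},\qquad x^l=\phi(z^l),\qquad f=N^{-1/2}a\cdot x^L,\qquad N=N_L .$$
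We follow it on $n$ inputs, of which $P$ are training inputs and the rest are test inputs. Thus $f(t)\in\mathbb R^n$. Let $G_{\mu\nu}=x_\mu\cdot x_\nu/N_0$, and let $\Pi$ project onto the training coordinates. The label vector $y$ is extended by zero, and the residual is $r=y-\Pi f$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product.

All weights $\Theta$ start as independent $\mathcal N(0,\sigma_0^2)$ variables and obey
$$d\Theta=-\nabla\left(\tfrac12|r|^2+\tfrac\gamma2|\Theta|^2\right)dt+\sqrt{2T}\,dB,\qquad \gamma=T/\sigma^2, \tag{1}$$
where $T,\sigma,\sigma_0>0$. Expectations are over the initialization and the noise.

**The Dynamics of the Prior:** Without the loss, each weight is an Ornstein–Uhlenbeck process. Its covariance and response are
$$m(t,s)=\sigma^2e^{-\gamma|t-s|}+(\sigma_0^2-\sigma^2)e^{-\gamma(t+s)},\qquad R_0(t,s)=e^{-\gamma(t-s)}\quad(s\le t).$$
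Set $K^0=G$ and $K_d^0=R_0G$. Let $Z^l$ be a centered Gaussian process in $\mathbb R^n$ with covariance $mK^{l-1}$, and define
$$
\begin{aligned}
K^l(t,s)&=\mathbb E\,\phi(Z^l(t))\phi(Z^l(s))^\top,\\
J^l(t,s)&=\mathbb E\big[\phi'(Z^l(t))\phi'(Z^l(s))^\top\big]\odot K_d^{l-1}(t,s),\\
K_d^l&=R_0K^l+mJ^l .
\end{aligned}\tag{2}
$$
We abbreviate $K=K^L$, $J=J^L$ and $H=K_d^{L-1}$.

Juxtaposed kernels are multiplied at equal arguments. We write $(V*h)(t)=\int_0^tV(t,s)h(s)\,ds$, and use $*$ also for composition of causal kernels, with unit $\delta$. In this notation, the generating function of [3] describes the Gaussian process
$$f=g+K_d^L*r,\qquad \mathbb Eg=0,\qquad \mathbb E\,g(t)g(s)^\top=m(t,s)K(t,s). \tag{3}$$

### B. The Proportional Regime

We fix a constant $\Lambda$ and assume the following throughout.

- **(A1)** $\phi\in C^2$ has bounded first and second derivatives. If $L\ge2$, it is also bounded.
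- **(A2)** $n\le\Lambda N$, $|y|^2\le\Lambda n$, and $\|K^l(t,t)\|\le\Lambda$ for $0\le l\le L$ and all $t$.
- **(A3)** If $L\ge2$, the widths $N_1,\dots,N_{L-1}$ are first sent to infinity, in this order, at fixed $N$ and $n$. The limit in law exists (SI Sec. A).

For bounded $n$ and bounded data, (A2) is automatic. For odd $\phi$, such as erf or tanh, the Gaussian Poincaré inequality gives $\|K^l(t,t)\|\le\|\phi'\|_\infty^2\,m(t,t)\,\|K^{l-1}(t,t)\|$. The kernel bounds then follow from a bound on $\|G\|$.

## III. Statistics of the Predictor in the Proportional Limit

The theory couples a Gaussian predictor $f_*(t)\in\mathbb R^n$ to a single Gaussian readout weight $a_*(t)$. Let $C(t,s)=\mathbb E\,a_*(t)a_*(s)$ and $r_*=y-\Pi f_*$. The predictor obeys
$$f_*=g+K_{\rm ren}*r_*,\qquad K_{\rm ren}=RK+CJ, \tag{4}$$
where $g$ is centered Gaussian with covariance $CK$. With $U=(\delta+K_{\rm ren}\Pi)^{-1}$, define
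$$
\begin{aligned}
\rho(t,s)&=N^{-1}\mathbb E\,r_*(t)^\top J(t,s)\,r_*(s),\\
\Xi(t,s)&=N^{-1}\mathbb E\,r_*(t)^\top K(t,s)\,r_*(s),\\
\chi(t,s)&=N^{-1}\operatorname{tr}\big[\Pi\,U(t,s)K(s,t)\big].
\end{aligned}\tag{5}
$$
The kernel $\chi$ includes the singular part $\chi_0=N^{-1}\operatorname{tr}[\Pi K(t,t)]\,\delta$. The readout and its response $R$ obey
$$a_*=A+R_0*\big(\eta+(\rho-\chi)*a_*\big),\qquad R=R_0+R_0*(\rho-\chi)*R. \tag{6}$$
Here $A$ is a prior weight, and $\eta$ is an independent centered Gaussian process with covariance $\Xi$.

Let $\bar f=\mathbb Ef_*$ and $\bar r=\mathbb Er_*$. The error of the theory depends on whether the mean residual concentrates on a few examples. For a horizon $\tau$ and any $\theta\in(0,\frac12)$, put
$$b=\sup_{s\le t\le\tau}\Big(\|\bar r(s)\|_\infty+\big\|H(t,s)\big(\mathbb E\phi'(Z^L(s))\odot\bar r(s)\big)\big\|_\infty\Big),\qquad \varepsilon=\frac{b+N^\theta}{\sqrt N}.$$
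These quantities are computed from Eqs. (4)–(6), and are bounded in Sec. IV.

**Theorem 1.** *Equations (4)–(6) have a unique solution with continuous $C,R$ on $[0,\infty)$. Fix $\tau,\theta$ and an integer $k$. There is a constant $c$, depending only on these and on $\Lambda,\phi,L,T,\sigma,\sigma_0$, with the following property. For $N\ge c$, times $t,s,t_1,\dots,t_k\le\tau$, and deterministic $n\times n$ matrices $B,B_1,\dots,B_k$ of norm at most $\Lambda$,*
$$\frac1n\big|\mathbb Ef(t)-\bar f(t)\big|^2\le c\,\varepsilon, \tag{7}$$
$$\mathbb E\Big|\frac{a(t)\cdot a(s)}N-C(t,s)\Big|+\frac1n\Big|\mathbb E f(t)^\top Bf(s)-\mathbb Ef_*(t)^\top Bf_*(s)\Big|\le c\sqrt\varepsilon, \tag{8}$$
$$\frac1n\sum_{\mu=1}^n\Big|\mathbb E\,e^{\mathrm i\sum_j(B_jf(t_j))_\mu}-\mathbb E\,e^{\mathrm i\sum_j(B_jf_*(t_j))_\mu}\Big|\le c\sqrt\varepsilon. \tag{9}$$

Equations (7) and (8) give the bias and the variance on training and test data. Equation (9) is the counterpart of the generating function of [3]. For bounded $n$, it identifies all finite-dimensional distributions. The proof is in SI Secs. A–D.

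## IV. The Renormalized Neural Dynamical Kernel

The kernel $K_{\rm ren}$ is the NDK of Eq. (2) with $(m,R_0)$ replaced by $(C,R)$ in the last step. Since $C(0,0)=\sigma_0^2$ and $R(0,0)=1$, it starts at the NTK.

Three effects then act on each readout weight. The field $\eta$ is the overlap of the neuron's activity with the residual left by the other neurons. The kernel $\rho$ is the feedback from the neuron's own learned feature. The kernel $\chi$ is the reaction of the residual to the neuron's output.

**The Mean Predictor:** Averaging Eq. (4) gives
$$\bar f(t)=\int_0^t\big[R(t,s)K(t,s)+C(t,s)J(t,s)\big]\big(y-\Pi\bar f(s)\big)\,ds .$$
The functions $C$ and $R$ depend on the labels. Unlike the mean of Eq. (3), this is therefore not a fixed linear filter of $y$.

**Proposition.**

*(i) Always $b\le c\sqrt n$, and $|C-m|+|R-R_0|\le cn/N$ on $[0,\tau]$. Hence, if $n=o(N)$, Eqs. (7)–(9) hold with vanishing error for the process (3).*

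*(ii) If $\phi$ is odd, $\|y\|_\infty\le\Lambda$ and $\max_\mu\sum_\nu|G_{\mu\nu}|\le\Lambda$, then $b\le c$.*

*(iii) Let $\phi$ be odd. Let the input-label pairs be i.i.d., with inputs uniform on the sphere of radius $\sqrt{N_0}$ and labels bounded by $\Lambda$ but otherwise arbitrary. If $n\to\infty$ with $n\le\Lambda\min(N,N_0)$, then (A2) holds with a larger constant with probability tending to one, and $\varepsilon\to0$ in probability.*

**Sharpness:** Take $\phi$ odd and nonzero, $G=I$, $y_\mu=\pm1$ and $n=P$, with $P/N$ fixed. Write $K(0,0)=\kappa I$ and $J(0,0)=\kappa'I$, where $\kappa,\kappa'>0$. The mean predictor differs from that of Eq. (3) by
$$-\frac P{2N}\,\kappa\,(\kappa+3\sigma_0^2\kappa')\,t^2\,y+o(t^2), \tag{10}$$
coordinatewise and independently of $N$. So the range in (i) cannot be enlarged to $n=O(N)$. The Proposition and Eq. (10) are proved in SI Sec. E.

## V. Dynamics at Long Times

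Let $K_{GP}=\lim_{t\to\infty}K(t,t)$ be the NNGP kernel, and let $K_P$ be its training block. Gaussian process regression with prior covariance $QK_{GP}$ and noise variance $T$ has posterior mean and covariance
$$\bar f_Q=(T+QK_{GP}\Pi)^{-1}QK_{GP}\,y,\qquad \Sigma_Q=T\,(T+QK_{GP}\Pi)^{-1}QK_{GP}.$$
The theory of [3] ends at $Q=\sigma^2$. Kernel renormalization [4, 5] instead determines $Q$ from the action
$$S(Q)=\frac Q{\sigma^2}-\log Q+\frac1N\log\det(T+QK_P)+\frac1N\,y^\top(T+QK_P)^{-1}y,$$
where $y$ is restricted to the training set. Write $Q(t)=C(t,t)$ and $\Sigma(t)=\operatorname{Cov}f_*(t)$, and let $\|\cdot\|_1$ be the trace norm.

**Theorem 2.** *Let $\phi$ be odd. There is $Q_*>0$ with $S'(Q_*)=0$ such that*
$$Q(t)\to Q_*,\qquad\bar f(t)\to\bar f_{Q_*},\qquad\Sigma(t)\to\Sigma_{Q_*}\qquad(t\to\infty).$$
*With $c$ depending only on $\Lambda,\phi,L,T,\sigma,\sigma_0$,*
$$\int_0^\infty\Big(\big|Q(t)S'(Q(t))\big|^2+\frac{|\bar f(t)-\bar f_{Q(t)}|^2}N+\frac{\|\Sigma(t)-\Sigma_{Q(t)}\|_1^2}{N^2}\Big)dt\le c. \tag{11}$$
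*If $P\le N$, then $Q_*$ is the unique minimizer of $S$, it does not depend on $\sigma_0$, and $\int_0^\infty|Q(t)-Q_*|^2dt\le c$.*

The proof is in SI Sec. F. Because the constants do not depend on the width, the result transfers to the network. If $P\le N$ and the data are as in part (ii) or (iii) of the Proposition, the two theorems give
$$\frac1\tau\int_0^\tau\frac{|\mathbb Ef(t)-\bar f_{Q_*}|^2}N\,dt\le\frac c\tau+o(1)\qquad(N\to\infty),$$
with $c$ independent of $\tau$. In case (iii), the $o(1)$ is in probability over the data.

## VI. Discussion

The passage from the NTK to a Bayesian predictor survives when the data size is proportional to the width. Only two new scalar functions enter the kernel, and the renormalization factor of the equilibrium theory emerges as the limiting variance of a readout weight.

The results have several limits. The activation must be smooth, which excludes ReLU. The spectral bound excludes data whose kernel has eigenvalues growing with $n$. In deep networks, only the last hidden layer has width comparable to $P$. Finally, the width diverges before the time does. Theorem 2 identifies the state reached on width-independent time scales, and does not assert that this state is the exact Gibbs measure. The distinction may matter, since equilibria with condensed hidden units have been proposed [7].

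# Supplemental Information

The constant $c$ may change from line to line. We write $\xi\lesssim h$ if, for every $p<\infty$, $\|\xi\|_{L^p}\le c_ph$ for all large $N$, uniformly over indices and over times in $[0,\tau]$. Such bounds can be multiplied (Hölder), summed and integrated (Minkowski). For a kernel, a bound refers both to its regular part and to the coefficient of $\delta$.

## A. Reduction to the Top Layer

We show that the network is described by
$$
\begin{gathered}
a_i=A_i+N^{-1/2}R_0*\big(\phi(z_i)\cdot r\big),\qquad z_i=Z_i+N^{-1/2}H*\big(a_i\,\phi'(z_i)\odot r\big),\\
f=N^{-1/2}\sum_{i=1}^Na_i\,\phi(z_i),
\end{gathered}\tag{S1}
$$
where the $A_i$ are prior weights, the $Z_i$ are copies of $Z^L$, and all are independent.

Let $p_j^l=-\partial(|r|^2/2)/\partial z_j^l$. The *level-$l$ system* consists of $z_j^l=Z_j^l+K_d^{l-1}*p_j^l$, with independent copies $Z_j^l$ of $Z^l$, together with Eq. (1) for the weights above layer $l$. Level 1 is exactly the finite network, and level $L$ is (S1).

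**A Priori Bounds:** At every level, Itô's formula and $2r\cdot f\le|y|^2-|r|^2$ give
$$d|a|^2\le\big(|y|^2+2TN-2\gamma|a|^2-|r|^2\big)dt+2\sqrt{2T}\,a\cdot dB .$$
Itô's formula for powers of $|a|^2$, with localization, gives $|a(t)|^2\lesssim N$ uniformly in $t\ge0$. By the Burkholder–Davis–Gundy inequality, the martingale oscillates by $\lesssim\sqrt N$ on intervals of bounded length. Hence
$$\sup_{[t,t+1]}|a|^2+\int_t^{t+1}|r|^2\lesssim N\qquad\text{uniformly in }t\ge0. \tag{S2}$$
Since $|a(0)|^2-\sigma_0^2N\lesssim\sqrt N$, we also have
$$\sup_{[0,\tau]}|a|^2+\int_0^\tau|r|^2\le cN\qquad\text{with probability }1-O(N^{-4}). \tag{S3}$$
In particular, $p^L$ is integrable in time. If $l<L$, boundedness of $\phi$ then bounds $W^L$, so $p^{L-1}$ is integrable, and so on downward. Thus no level explodes.

**Removing One Layer:** As in [1], we take the limits one at a time. Let $N_l\to\infty$ with the higher widths fixed. Stop the system when the norm of $z^{l+1}$ and the weights above it reaches a fixed level. Write $p=p^{l+1}$. Let $w_j$ be the $j$th column of $W^{l+1}$, and $w_j^0$ its prior path. Then
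$$w_j=w_j^0+N_l^{-1/2}R_0*\big(p\,\phi(z_j^l)\big),\qquad z_j^l=Z_j^l+N_l^{-1/2}K_d^{l-1}*\big(\phi'(z_j^l)\odot p^\top w_j\big).$$
By Gronwall's inequality, both displacements are $O(N_l^{-1/2}Y_j)$, where $Y_j=1+\sup_t(|w_j^0|+|Z_j^l|)$. Taylor expansion gives
$$z^{l+1}=N_l^{-1/2}\sum_jw_j^0\,\phi(Z_j^l)^\top+V*p+O\Big(N_l^{-3/2}\sum_jY_j^3\Big).$$
The $(k,k')$ block of $V(t,s)$ is the average over $j$ of
$$\mathbf 1_{k=k'}R_0\,\phi(Z_j^l(t))\phi(Z_j^l(s))^\top+w^0_{kj}(t)w^0_{k'j}(s)\,\big[\phi'(Z_j^l(t))\phi'(Z_j^l(s))^\top\big]\odot K_d^{l-1}.$$
By the law of large numbers for continuous functions, this block converges uniformly to $\mathbf 1_{k=k'}K_d^l$.

Induction on $l$ gives $\mathbb E|Z_\mu^l(t)-Z_\mu^l(s)|^2\le c|t-s|$. The increments of the first sum therefore have fourth moments $O(|t-s|^2)$. By the central limit theorem and Kolmogorov's criterion, its rows converge in law to independent copies of $Z^{l+1}$.

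A Volterra system with locally Lipschitz nonlinearity depends continuously on its kernel and forcing wherever its solution exists on $[0,\tau]$. Since level $l+1$ does not explode, the stopping can be removed. This proves convergence to level $l+1$.

**What Is Used Below:** Put $X_i=\phi(Z_i)$ and $D_i=\operatorname{diag}\phi'(Z_i)$. Then
$$K(t,s)=\mathbb E\,X_i(t)X_i(s)^\top,\qquad J(t,s)=\mathbb E\,D_i(t)H(t,s)D_i(s).$$
Sections B–D apply to *any* system (S1) with i.i.d. centered Gaussian $Z_i$, continuous $H$, bounded $\phi',\phi''$, $n\le cN$, $|y|^2\le cn$, and
$$\|\operatorname{Cov}Z_i(t)\|+\|K(t,t)\|+\|H(t,s)\|\le c,\qquad\mathbb E|Z_{i\mu}(t)-Z_{i\mu}(s)|^2\le c|t-s|. \tag{S4}$$

## B. Solving the Self-Consistent Equations

Start from continuous $(C,R)$ with $C$ positive semidefinite. Equations (4)–(6) produce in turn $U$, the law of $f_*$, the kernels $\rho,\Xi,\chi$, and a new pair $(C,R)$. Each step is causal and is Lipschitz in supremum norm on bounded sets. The singular part $\chi_0$ is fixed, and the last step integrates over time.

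Thus the distance between two outputs on $[0,t]$ is at most $c\int_0^t\Delta(u)\,du$, where $\Delta(u)$ is the distance between the inputs on $[0,u]$. Outputs of bounded sets are also equicontinuous. Picard iteration gives a unique solution, which extends as long as $C$ and $R$ remain bounded. By Gronwall's inequality, it depends continuously on $(K,J)$.

**Bound on $C$:** We have $\mathbb E\,r_*(t)\cdot g(t)=-N\int_0^t\chi(t,s)C(t,s)\,ds$ and $\mathbb E\,a_*(t)\eta(t)=\int_0^tR(t,s)\Xi(t,s)\,ds$. Itô's formula for $a_*^2$ therefore gives
$$Q'=2T-2\gamma Q+2\int_0^t\big[R\,\Xi+(\rho-\chi)C\big](t,s)\,ds=2T-2\gamma Q+\frac2N\,\mathbb E\,r_*\cdot f_* .$$
With $h^2=\mathbb E|r_*|^2/N$, it follows that $Q(t)+\int_0^th^2\le c$. Hence $|C|\le c$ and $|\rho(t,s)|\le c\,h(t)h(s)$.

**Bound on $R$:** Gronwall's inequality now bounds $R_2=(\delta-R_0*(\rho-\chi_0))^{-1}*R_0$ by $c$. Moreover,
$$R=R_2-R_2*(\chi-\chi_0)*R,\qquad|\chi-\chi_0|\le c\,\|U-\delta\|.$$
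For kernels on $[0,t_0]$, use the submultiplicative norm
$$\|V\|_\lambda=\int_0^{t_0}e^{-\lambda v}\sup_{t-s=v}\|V(t,s)\|\,dv.$$
Suppose that $\|R\|_\lambda\le\lambda^{-1/2}$, with $\lambda$ a large constant. Then $\|K_{\rm ren}\|_\lambda$ and $\|U-\delta\|_\lambda$ are at most $c\lambda^{-1/2}$. This gives $\|R\|_\lambda\le c/\lambda<\lambda^{-1/2}$.

By continuity in $t_0$, the bound never fails. The equation for $R$ then yields $|R|\le c+ce^{\lambda\tau}$. So the solution is global, and $C,R,U$ are bounded on $[0,\tau]$ independently of $n$ and $N$.

## C. The Cavity Calculation

We first analyze a linear system, adapting the leave-one-out method for sample covariance matrices [14, 15] to causal kernels.

**Gaussian Estimates:** For a function $F$ of Gaussian variables, let $|\nabla F|$ be its largest derivative along a unit Cameron–Martin direction. By (S4), such a direction moves $(A_i(t),Z_i(t))_{i\le N}$ by at most $c$ in Euclidean norm at each time. We use two standard inequalities [16]:

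- the Poincaré inequality $\|F-\mathbb EF\|_{L^p}\le c_p\||\nabla F|\|_{L^p}$;
- the tail bound $\mathbb P(|F-\mathbb EF|>u)\le2e^{-u^2/2}$ when $|\nabla F|\le1$.

For deterministic $u$ and $B$, they give
$$u\cdot X_i(t)\lesssim|u|,\qquad X_i(t)^\top BX_i(s)-\operatorname{tr}BK(s,t)\lesssim\sqrt n\,\|B\|. \tag{S5}$$
We also apply these bounds conditionally, when $u$ and $B$ are independent of neuron $i$. The average over neuron $i$ alone is denoted by $\mathbb E_i$.

Let $X$ be the matrix with columns $X_i$, and let $\Gamma=1+N^{-1/2}\sup_{t\le\tau}(\|X(t)\|+|A(t)|)$. The columns are independent and subgaussian, so the net argument [17, Ch. 4] gives $\mathbb P(\|X(t)\|>c\sqrt N+cu)\le2e^{-u^2}$. Apply this on a time grid of mesh $N^{-2}$. By (S4) and Dudley's bound, the largest oscillation of an entry between grid points has mean $O(N^{-1}\sqrt{\log N})$. Thus $\mathbb E\Gamma\le c$. Since $|\nabla\Gamma|\le cN^{-1/2}$,
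$$\mathbb P(\Gamma>c+u)\le2e^{-Nu^2/c},\qquad e^{c'\Gamma^2}\lesssim1\quad\text{for each fixed }c'. \tag{S6}$$

**The Linear System:** With $C$ and $\rho$ from Sec. B, define
$$\hat a_i=A_i+R_0*\big(N^{-1/2}X_i\cdot\hat r+\rho*\hat a_i\big),\qquad\hat f=N^{-1/2}X\hat a+(CJ)*\hat r,\qquad\hat r=y-\Pi\hat f .$$
Put $\alpha_i=(\delta-R_0*\rho)^{-1}*A_i$ and $R_1=(\delta-R_0*\rho)^{-1}*R_0$, and let
$$\mathcal K(t,s)=N^{-1}R_1(t,s)X(t)X(s)^\top+C(t,s)J(t,s),\qquad\mathcal U=(\delta+\mathcal K\Pi)^{-1}.$$
The solution is
$$\hat f=y+\mathcal U*(N^{-1/2}X\alpha-y),\qquad\hat a_i=\alpha_i+N^{-1/2}R_1*(X_i\cdot\hat r).$$

Gronwall's inequality gives $\|\mathcal U-\delta\|\le e^{c\Gamma^2}$ and $|\hat f|+|\hat a|\le e^{c\Gamma^2}\sqrt N$. Conditioning on $X$ shows that $|\hat f|\lesssim\sqrt n$. Derivatives of $\mathcal K$ along unit directions have norm at most $c\Gamma/\sqrt N$. Those of $\mathcal U$ are therefore at most $e^{c\Gamma^2}/\sqrt N$, and those of $\hat f$ and $\hat a$ at most $e^{c\Gamma^2}$. For bounded deterministic $u,v,B$, the Poincaré inequality bounds the following deviations from the mean, in the sense of $\lesssim$:
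$$
\begin{array}{c|c|c|c}
u^\top\mathcal U(t,s)v&u\cdot\hat f(t)&\hat r(t)^\top B\hat r(s)&\hat a(t)\cdot\hat a(s)\\\hline
N^{-1/2}&1&\sqrt n&\sqrt N
\end{array}\tag{S7}
$$

A superscript $(i)$ means that neuron $i$ is deleted, with the same normalization. All these bounds persist. Define
$$\eta_i=N^{-1/2}X_i\cdot\hat r^{(i)},\qquad\chi_i(t,s)=N^{-1}X_i(t)^\top\Pi\,\mathcal U^{(i)}(t,s)X_i(s).$$
Subtracting the two systems gives the exact identities
$$\hat f-\hat f^{(i)}=N^{-1/2}\,\mathcal U^{(i)}*(X_i\hat a_i)=N^{-1/2}\,\mathcal U*\big(X_i(\alpha_i+R_1*\eta_i)\big). \tag{S8}$$
The second form and (S5) imply
$$|\eta_i|+|\hat f-\hat f^{(i)}|+|\hat a_i-\alpha_i|\lesssim\sqrt{n/N}. \tag{S9}$$

**Lemma 1.** *For deterministic unit vectors $u,v$,*
$$u^\top(\mathcal U^{(i)}-U)(t,s)\,v\lesssim N^{-1/2},\qquad\chi_i-\chi\lesssim\sqrt n/N,\qquad|\mathbb E\hat f-\bar f|\le c\sqrt{n/N}.$$

*Proof.* Let $\Delta(t)=\sup_{s\le t'\le t}\|\mathbb E\,\mathcal U^{(1)}(t',s)-U(t',s)\|$. By (S5) and (S7),
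$$(\chi_i-\chi)(t,s)\lesssim\sqrt n/N+(n/N)\Delta(t). \tag{S10}$$
Fix $s$ and $v$. Define the measures $\omega=\mathcal U(\cdot,s)v$ and $\omega^{(i)}=\mathcal U^{(i)}(\cdot,s)v$, and put
$$\zeta_i=N^{-1/2}X_i\cdot\Pi\omega^{(i)},\qquad\beta_i=N^{-1/2}R_1*(X_i\cdot\Pi\omega).$$
As in (S8),
$$\omega^{(i)}-\omega=N^{-1/2}\,\mathcal U^{(i)}*(X_i\beta_i)=N^{-1/2}\,\mathcal U*\big(X_i(R_1*\zeta_i)\big).$$
Since $\zeta_i\lesssim N^{-1/2}$, the second form gives $|\omega-\omega^{(i)}|\lesssim\sqrt n/N$ and $\beta_i\lesssim N^{-1/2}$. The first form gives $\beta_i=R_1*(\zeta_i-\chi_i*\beta_i)$. Because $R=(\delta+R_1*\chi)^{-1}*R_1$, this means
$$\beta_i=R*\zeta_i+e_i,\qquad e_i=R*(\chi-\chi_i)*\beta_i .$$
By (S10), the vector $e=(e_i)$ satisfies $|e(t)|\lesssim N^{-1/2}+\int_0^t\Delta$. The same bound holds for $N^{-1/2}Xe$.

Now average the equation $\omega+N^{-1/2}X\beta+(CJ)\Pi*\omega=\delta_sv$, using
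$$\mathbb E_i\,X_i(R*\zeta_i)=N^{-1/2}(RK)\Pi*\omega^{(i)}.$$
The result is
$$(\delta+K_{\rm ren}\Pi)*\mathbb E\omega^{(1)}=\delta_sv+O\Big(N^{-1/2}+\int_0^t\Delta\Big).$$
Applying $U$ and Gronwall's inequality gives $\Delta\le cN^{-1/2}$, which proves the first two claims. The third follows from $\mathbb E\hat f=y-\mathbb E\,\mathcal U*y$ and $\bar f=y-U*y$. ∎

**Lemma 2.** *Equations (7)–(9) hold for $(\hat f,\hat a)$ with $1/N$ in place of $\varepsilon$. Moreover,*
$$N^{-1}\hat a(t)\cdot\hat a(s)-C(t,s)\lesssim N^{-1/2},\qquad N^{-1}\hat r(t)^\top J(t,s)\hat r(s)-\rho(t,s)\lesssim\sqrt n/N. \tag{S11}$$

*Proof. Step 1: a centered decomposition.* Let $\tilde a_i=A_i+R*((\rho-\chi)*A_i+\eta_i)$. By (S8), $\hat a_i=A_i+R_0*(\eta_i+(\rho-\chi_i)*\hat a_i)$. Hence
$$\hat a_i-\tilde a_i=R*(\chi-\chi_i)*\hat a_i\lesssim\sqrt n/N.$$
Put $\hat g=\hat f-K_{\rm ren}*\hat r$, so that $\hat f-\bar f=U*\hat g$. With (S6) and (S9), we obtain
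$$\Big|\hat g-N^{-1/2}\sum_i\xi_i\Big|\lesssim\sqrt{n/N},\qquad\xi_i=X_i\tilde a_i-N^{-1/2}(RK)*\hat r^{(i)},\qquad\mathbb E_i\xi_i=0 .$$
Comparison with Eq. (6) gives
$$\mathbb E_1\tilde a_1(t)\tilde a_1(s)-C(t,s)=\int_0^t\!\!\int_0^sR(t,t')R(s,s')\Big[\frac{\hat r^{(1)}(t')^\top K(t',s')\hat r^{(1)}(s')}N-\Xi(t',s')\Big]ds'dt'. \tag{S12}$$
By (S7), this conditional moment is within $\lesssim N^{-1/2}$ of its mean $\tilde C(t,s)=\mathbb E\,\tilde a_1(t)\tilde a_1(s)$.

*Step 2: a Stein identity.* Let $F=\sum_jB_j(\hat f-\bar f)(t_j)$. Define the matrix measures $W=\sum_jB_jU(t_j,\cdot)$ and $\mathcal W=\sum_jB_j\,\mathcal U^{(1)}(t_j,\cdot)$. Let $\psi(F)=(\psi_\mu(F_\mu))_\mu$, where $\psi_\mu(0)$, $\psi_\mu'$ and $\psi_\mu''$ are bounded by one. For bounded $B$, we claim
$$\mathbb E\,\psi(F)\cdot B\hat g(t)=\sum_\mu\mathbb E\psi_\mu'(F_\mu)\int\tilde C(t,s)\big[W(ds)K(s,t)B^\top\big]_{\mu\mu}+O(n/\sqrt N). \tag{S13}$$
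Each of the following replacements costs $O(n/\sqrt N)$.

By Step 1 and exchangeability, the left side becomes $\sqrt N\,\mathbb E[(\psi(F)-\psi(F^{(1)}))\cdot B\xi_1(t)]$. The second term of $\xi_1$ can be dropped, because both it and $F-F^{(1)}$ have norm $\lesssim\sqrt{n/N}$.

By (S8), $F-F^{(1)}=N^{-1/2}\int\mathcal W(ds)X_1(s)\hat a_1(s)$. By (S5), its coordinates are $\lesssim N^{-1/2}$, and those of $BX_1$ are $\lesssim1$. Taylor expansion therefore leaves
$$\mathbb E\int\tilde a_1(t)\hat a_1(s)\;X_1(t)^\top B^\top\Psi\,\mathcal W(ds)X_1(s),\qquad\Psi=\operatorname{diag}\psi_\mu'(F_\mu^{(1)}).$$

The quadratic form differs from its conditional mean by a centered quantity $\lesssim\sqrt n$ that is independent of $\alpha_1$. Also, $\tilde a_1(t)\hat a_1(s)-\alpha_1(t)\alpha_1(s)\lesssim\sqrt{n/N}$. We may thus replace the form by $\operatorname{tr}[\Psi\,\mathcal W(ds)K(s,t)B^\top]$.

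Next, replace $\hat a_1$ by $\tilde a_1$ and average over neuron 1, which produces $\tilde C$. Replace $\mathcal W$ by $W$ in each diagonal entry, using Lemma 1. Finally, replace $F^{(1)}$ by $F$. This proves (S13).

*Step 3: second moments.* Take $\psi_\mu(x)=x$ in (S13) and integrate over $t$ against $U$. Up to $O(n/\sqrt N)$, every bounded two-time quadratic form in $\hat f-\bar f$ has the mean it would have if $\hat g$ had covariance $\tilde CK$.

Insert this in the mean of (S12), using Lemma 1 and (S9). For $\tilde\Delta(t)=\sup_{t',s'\le t}|\tilde C-C|(t',s')$, causality gives
$$\tilde\Delta(t)\le cN^{-1/2}+c\int_0^t\tilde\Delta .$$
So $\tilde\Delta\le cN^{-1/2}$. Together with (S7), this proves (8) and (S11). Equation (7) is in Lemma 1.

*Step 4: Gaussianity.* Let $\varphi_\mu(\lambda)=\mathbb Ee^{\mathrm i\lambda F_\mu}$, and let $v_\mu$ be the variance of $\sum_j(B_jf_*(t_j))_\mu$. Take $\psi_\mu(x)=w_\mu e^{\mathrm i\lambda x}$ with arbitrary phases $w_\mu$, and use $F=\int W(dt)\hat g(t)$. Optimizing the phases in (S13) gives
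$$\sum_\mu|\varphi_\mu'(\lambda)+\lambda v_\mu\varphi_\mu(\lambda)|\le cn/\sqrt N\qquad(0\le\lambda\le1).$$
Integration in $\lambda$ yields $\sum_\mu|\varphi_\mu(1)-e^{-v_\mu/2}|\le cn/\sqrt N$, which is (9). ∎

## D. Comparison with the Nonlinear Network

We show that $\hat a_i$ and $\hat z_i=Z_i+d_i$ almost solve (S1), where
$$d_i=N^{-1/2}H*(\hat a_iD_i\hat r),\qquad|d_i|\lesssim\sqrt{n/N}.$$
Put $b'=\varepsilon\sqrt N$ and $M_i=D_i(t)H(t,s)D_i(s)-J(t,s)$. Section B gives $b\le c\sqrt n$, so $\varepsilon\le c$.

**Delocalization:** If $u$ is independent of neuron $i$ and $|u|\lesssim\sqrt n$, then
$$\|\hat r\|_\infty\lesssim b',\qquad\|H(t,s)D_i(s)\hat r(s)\|_{\ell^4}^2\lesssim b'\sqrt n,\qquad u^\top M_i\,\hat r^{(i)}(s)\lesssim b'\sqrt n. \tag{S14}$$

To prove this, write $h=\hat r^{(i)}(s)$. By Lemma 1, (S7) and (S9), every bounded deterministic linear functional of $h-\bar r(s)$ is $\lesssim1$. A maximum of $n$ such variables is $\lesssim N^\theta$. This gives the first bound, and shows that
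$$s_\mu=|(H(\mathbb ED_i)h)_\mu|+\Big(\sum_\nu H_{\mu\nu}^2h_\nu^2\Big)^{1/2}$$
satisfies $\max_\mu s_\mu\lesssim b'$. Also $\sum_\mu s_\mu^2\lesssim n$. By the Poincaré inequality, $(HD_ih)_\mu$ has conditional $L^p$ norm at most $c_ps_\mu$. The second bound follows from $\sum_\mu s_\mu^4\lesssim b'^2n$ and (S9).

Finally, $u^\top M_ih$ is conditionally centered. Its gradient in $Z_i$ is at most $c\,|u\odot HD_ih|+c\,|u|\,\|h\|_\infty$, which gives the third bound.

**The Defects:** Define
$$
\begin{aligned}
e_i^a&=N^{-1/2}(\phi(\hat z_i)-X_i)\cdot\hat r-\rho*\hat a_i,\\
e_i^z&=N^{-1/2}|\hat a_i|\,\|\hat r\|_\infty\big(|d_i|+N^{-1/2}|\hat a_i||\hat r|\big),\\
e^f&=N^{-1/2}\textstyle\sum_i\hat a_i\phi(\hat z_i)-\hat f .
\end{aligned}
$$
We claim
$$\mathbb E\big(|e^a|^2+|e^z|^2+|e^f|^2\big)\le c\,\varepsilon n. \tag{S15}$$

The bound $e_i^z\lesssim\varepsilon\sqrt{n/N}$ is immediate. For the other two defects, expand $\phi(\hat z_i)=X_i+D_id_i+O(d_i\odot d_i)$.

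In $e_i^a$, the remainder contributes $\lesssim\varepsilon n/N$. The linear term leaves
$$\int_0^t\hat a_i(s)\big[N^{-1}\hat r(t)^\top(M_i+J)\hat r(s)-\rho(t,s)\big]ds\lesssim\varepsilon\sqrt{n/N},$$
by (S9), (S11) and (S14).

In $e^f$, the remainder contributes at most $cN^{-1/2}\sum_i|\hat a_i|\,\|d_i\|_{\ell^4}^2\lesssim\varepsilon\sqrt n$. The linear term leaves the integral over $s$ of
$$\big(N^{-1}\hat a(t)\cdot\hat a(s)-C\big)J\hat r(s)+\frac1N\sum_iV_i,\qquad V_i=\hat a_i(t)\hat a_i(s)M_i\hat r(s).$$
The first part is $\lesssim\sqrt{n/N}$. The second has mean square at most $cn/N+|\mathbb E\,V_1\cdot V_2|$.

To bound the cross term, note that (S6) and (S9) give $\sum_{j\ne1}|\hat a_j-\hat a_j^{(1)}|^2\lesssim1$. By exchangeability, $\|\hat a_2-\hat a_2^{(1)}\|_{L^2}\le cN^{-1/2}$. Therefore
$$\mathbb E\,V_1\cdot V_2=\mathbb E\big[\hat a_1(t)\hat a_1(s)\,V_2^{(1)}\cdot M_1\hat r^{(1)}(s)\big]+O(n/\sqrt N).$$
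This expectation vanishes if $\hat a_1$ is replaced by $\alpha_1$, since $M_1$ is then centered and independent of all other factors. By (S9) and (S14), the replacement costs at most $c\sqrt{n/N}\,b'\sqrt n=c\,\varepsilon n$. This proves (S15).

**Stability:** Let
$$\mathcal E=|a-\hat a|+\|z-\hat z\|_F+|f-\hat f|,$$
where $\|\cdot\|_F$ is the Frobenius norm. Consider the event on which (S3) holds and $\Gamma\le c$. On it, (S1) gives $\|z-Z\|_F\le c\sqrt N$. Hence $\|\phi(z)\|$, $|a|$, $|\hat a|$, $|r|$ and $|\hat r|$ are all at most $c\sqrt N$. Subtracting the equations gives
$$|f-\hat f|\le c|a-\hat a|+c\|z-\hat z\|_F+|e^f|,\qquad|a-\hat a|(t)\le c\int_0^t(\mathcal E+|e^a|).$$

For $z_i-\hat z_i$, split the difference of the integrands as
$$(a_i-\hat a_i)\phi'(z_i)\odot r+\hat a_i\,\phi'(z_i)\odot(r-\hat r)+\hat a_i\big(\phi'(z_i)-\phi'(Z_i)\big)\odot\hat r .$$
After division by $\sqrt N$, the first two terms have total Frobenius norm at most $c\,\mathcal E$.

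For the third term, let $u_i=N^{-1/2}|\hat a_i|\,\|\hat r\|_\infty$. If $u_i\le1$, the Lipschitz bound on $\phi'$ bounds the divided term by $c|z_i-\hat z_i|+cu_i|d_i|$. If $u_i>1$, boundedness of $\phi'$ bounds it by $cu_iN^{-1/2}|\hat a_i||\hat r|$. In both cases it is at most $c|z_i-\hat z_i|+ce_i^z$. Thus
$$\mathcal E(t)\le|e^f(t)|+c\int_0^t\big(\mathcal E+|e^a|+|e^z|\big).$$

Gronwall's inequality and (S15) bound the contribution of this event to $\mathbb E\,\mathcal E(t)^2$ by $c\varepsilon n$. Its complement has probability $O(N^{-4})$, and (S1), (S2) and (S6) give $\mathcal E\lesssim\sqrt N$ without any restriction. Hence $\mathbb E\,\mathcal E(t)^2\le c\varepsilon n$. Together with Lemma 2, this proves Theorem 1. ∎

## E. Data Sets and Sharpness

**Part (i):** Section B gives $\mathbb E|r_*|^2\le cn$. Hence $b\le c\sqrt n$, and $\rho,\Xi,\chi$ are $O(n/N)$. Equation (6) gives the bounds on $C-m$ and $R-R_0$. The means of (3) and (4) then differ by $O(\sqrt n\,n/N)$, and their covariances by $O(n/N)$ in operator norm.

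**Part (ii):** For jointly Gaussian scalars, $|\operatorname{Cov}(\phi(Z),\phi(Z'))|\le\|\phi'\|_\infty^2|\operatorname{Cov}(Z,Z')|$. By induction in Eq. (2), the entries of $K,J,H$ are at most $c|G_{\mu\nu}|$ in absolute value. These kernels are thus bounded on $\ell^\infty$, and Gronwall's inequality gives $b\le c$.

**Part (iii):** Here $\lesssim$ refers to the law of the data. The net bound gives $\|G\|\lesssim1$. With probability tending to one, $\|G\|\le c$ and $\max_{\mu\ne\nu}|G_{\mu\nu}|\le c\sqrt{\log n/n}$.

We use Mehler's formula for centered jointly Gaussian scalars,
$$\mathbb E\,\phi(Z)\phi(Z')=\sum_jh_j(\operatorname{Var}Z)\,h_j(\operatorname{Var}Z')\operatorname{Corr}(Z,Z')^j, \tag{S16}$$
where $h_j$ are the normalized Hermite coefficients. Apply it to $\phi$ and $\phi'$. By induction and Cauchy–Schwarz, the entries of $K,J,H$ are odd power series in $G_{\mu\nu}$ whose coefficients have absolute sum at most $c$. Each kernel is therefore a bounded linear combination of $G$ and $I$, up to an error of norm at most $cn\max_{\mu\ne\nu}|G_{\mu\nu}|^3\to0$. Also, $\mathbb ED_i$ is a multiple of $I$.

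The $j$th term of the Neumann series for $U$ has norm at most $c^j/j!$. It thus suffices to show $\|v\|_\infty=o(\sqrt n)$ whenever $v$ is a fixed product of factors $G$ and $\Pi$ applied to $y$.

Let $v^{[\mu]}$ be the same vector computed with $x_\mu=0$ and $y_\mu=0$, so that $v_\mu^{[\mu]}=0$. We show $|v-v^{[\mu]}|\lesssim1$ by induction on the number of factors. The case $v=y$ and multiplication by $\Pi$ are clear. For $G$,
$$Gv-G^{[\mu]}v^{[\mu]}=G(v-v^{[\mu]})+e_\mu\,\frac{x_\mu\cdot\sum_\nu x_\nu v_\nu^{[\mu]}}{N_0}.$$
The last scalar is conditionally subgaussian, with scale at most $c\sqrt{\|G^{[\mu]}\|/N_0}\,|v^{[\mu]}|\lesssim1$. This closes the induction. Hence $v_\mu\lesssim1$ and $\|v\|_\infty\lesssim n^\theta$. ∎

**Equation (10):** In this example all kernels are multiples of $I$, so the equations depend on $N$ only through $P/N$. Put $\nu=\kappa P/N$. Equation (6) gives
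$$R-R_0=-\nu(t-s)+o(t),\qquad C-m=-\nu\sigma_0^2(t+s)+o(t)\qquad(s\le t).$$
Integrating $(R-R_0)\kappa+(C-m)\kappa'$ over $s\in[0,t]$ gives Eq. (10). By part (ii), the network follows the renormalized mean.

## F. The Long Time Limit

We build an auxiliary linear network with the same self-consistent equations and use its entropy production. Bounding departures from equilibrium by entropy production is an idea of Cugliandolo, Dean and Kurchan [18]. In this section, $c$ and $\lesssim$ are uniform over all $t\ge0$.

**Modes of the Kernel:** Put $\sigma_t^2=m(t,t)$. For $s\le t$, let
$$u=\frac{m(t,s)}{\sigma_t\sigma_s}=\exp\Big(-\int_s^t\frac T{\sigma_v^2}\,dv\Big).$$
The recursion (2) depends on time only through $(\sigma_t,\sigma_s,u)$, and makes sense for every $u\in[0,1]$. In (S16), $h_0=0$ because $\phi$ is odd. By induction and the Schur product theorem, $K$ is a power series in $u$ without constant term, whose coefficients are positive semidefinite kernels in $(\sigma_t,\mu),(\sigma_s,\nu)$. We factor these coefficients through maps $\Phi_k(v):\ell^2\to\mathbb R^n$. Then
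$$K=\sum_{k\ge1}u^k\,\Phi_k(\sigma_t)\Phi_k(\sigma_s)^\top,\qquad J=\sum_{k\ge1}\frac k{\sigma_s^2}\,u^k\,\Phi_k(\sigma_t)\Phi_k(\sigma_s)^\top. \tag{S17}$$

To verify the second identity, let $\mathcal D=\sigma_s^{-2}u\,\partial_u$, so that $\mathcal Dm=R_0$. If $\mathcal D(mK^{l-1})=K_d^{l-1}$, differentiation of the Gaussian average with respect to its covariance gives $\mathcal DK^l=J^l$. This in turn gives $\mathcal D(mK^l)=K_d^l$. The case $t=s$ follows by monotone convergence as $u\uparrow1$. The stationary version of this identity appears in [3].

Write $\Phi=(\Phi_k)_k$. For $v,v'$ between $\sigma_0$ and $\sigma$,
$$\|\Phi(v)-\Phi(v')\|\le c|v-v'|. \tag{S18}$$
Indeed, let $Z,Z'$ be the preactivations of one layer at scales $v,v'$ and $u=1$. Suppose that $\|\operatorname{Cov}(Z-Z')\|\le c|v-v'|^2$. For a unit vector $e$, oddness and the Poincaré inequality give
$$\mathbb E\big[e\cdot(\phi(Z)-\phi(Z'))\big]^2\le c\|\operatorname{Cov}(Z-Z')\|+c\,\mathbb E\big|e\odot(\phi'(Z)-\phi'(Z'))\big|^2\le c|v-v'|^2.$$
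The supposition holds in the first layer, and this estimate passes it to the next. At the last layer it gives (S18). In particular, $\|K(t,t)-K_{GP}\|\le ce^{-2\gamma t}$.

**The Auxiliary Network:** Keep finitely many columns of $\Phi$, and for now let $K,J$ denote the truncated sums. No constant below depends on the truncation. For a matrix $w$ with $N$ columns, set
$$z=\Phi(\sigma_t)w,\qquad f=N^{-1/2}za,\qquad\mathcal H_t=\frac{\|w\|_F^2}2+\frac{|a|^2}{2\sigma^2}+\frac{|r|^2}{2T}.$$
Let $\Omega_t$ be the diagonal matrix equal to $k/\sigma_t^2$ on mode $k$ and to $1$ on $a$. Consider
$$d(w,a)=-T\Omega_t\nabla\mathcal H_t\,dt+\sqrt{2T\Omega_t}\,dB,$$
started from independent standard Gaussian $w$ and $a\sim\mathcal N(0,\sigma_0^2I)$.

By (S17) and variation of constants, this is a system (S1) with identity activation, covariance $K$ and response $H=J$. It satisfies (S4), and its self-consistent equations are Eqs. (4)–(6) with these $K,J$.

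Let $w^0$ be the path without the loss, which is standard Gaussian at each time. Put $Q_N=|a|^2/N$. Young's inequality gives
$$\frac d{dt}\|w-w^0\|_F^2\le-c^{-1}\|w-w^0\|_F^2+c\,Q_N\,r^\top J(t,t)\,r .$$
With (S2), this yields $\|w-w^0\|_F\lesssim\sqrt N$. The net bound and (S18) then give
$$\|z\|+|a|+|f|\lesssim\sqrt N,\qquad|\partial_tf|\lesssim e^{-2\gamma t}\sqrt N, \tag{S19}$$
where $\partial_t$ acts only on $\Phi(\sigma_t)$.

**Entropy Production:** We use the following standard fact. Suppose that a diffusion has a bounded, uniformly elliptic diffusion matrix depending only on time, a drift that is square integrable along the process, and an initial law with finite entropy and second moment. Then it has a density $p_t$ whose Fisher information is locally integrable in time [19, Sec. 7.4]. The density solves a continuity equation with square-integrable velocity $v$, and $\frac d{dt}\mathbb E\log p_t=\mathbb E\,v\cdot\nabla\log p_t$ [20, Ch. 10].

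Here the drift is polynomial and all moments are finite. The velocity is $-T\Omega_t\mathsf s$, where $\mathsf s=\nabla\log p_t+\nabla\mathcal H_t$. Put $I(t)=\mathbb E\,\mathsf s\cdot\Omega_t\mathsf s$.

Let $\mathcal F_t\ge0$ be $\mathbb E|r|^2/(2T)$ plus the relative entropy of $p_t$ with respect to $\mathcal N(0,I)\otimes\mathcal N(0,\sigma^2I)$. Then $\mathcal F_0\le cN$, and
$$\mathcal F_t'=-TI(t)+\mathbb E\,\partial_t\mathcal H_t\le-TI(t)+cNe^{-2\gamma t}.$$
Therefore
$$\int_0^\infty I(t)\,dt\le cN. \tag{S20}$$

Let $O$ be $|a|^2$, $\sqrt N\,e\cdot f$ or $f^\top Bf$, with $|e|,\|B\|\le1$. By (S19), $\mathbb E\,\nabla O\cdot\Omega_t\nabla O\le cN$. Thus $|\frac d{dt}\mathbb EO|\le c\sqrt{NI}+cNe^{-2\gamma t}$, and
$$|\mathbb EO(t)-\mathbb EO(s)|\le cN|t-s|^{1/2}\qquad(|t-s|\le1). \tag{S21}$$

**Approximate Equilibrium Identities:** For a polynomial vector field $V$, integration by parts gives, for almost every $t$,
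$$\big|\mathbb E[V\cdot\nabla\mathcal H_t-\operatorname{div}V]\big|=|\mathbb E\,V\cdot\mathsf s|\le c\sqrt{I(t)\,\mathbb E|V|^2}.$$
First take $V=a$ in the $a$ directions. Then take $V=N^{-1/2}\Phi^\top h(f)\,a^\top$ in the $w$ directions, with $h$ affine. Writing $K=K(t,t)$, we obtain
$$\big|\mathbb E\big[Q_N/\sigma^2-1-r\cdot f/(TN)\big]\big|\le c\sqrt{I/N},$$
$$\big|\mathbb E\big[h\cdot(f-Q_NKr/T)-Q_N\operatorname{tr}(K\,\partial_fh)\big]\big|\le c\sqrt{I\;\mathbb E\,Q_N|h|^2}.$$
We use the second inequality with $h$ constant and with $h=B(f-\bar f)$.

**Passage to the Self-Consistent Equations:** Apply these estimates to $q$ block-diagonal copies of the data, with width $qN$. Repeat the test vectors and matrices in each block. This leaves $C$, $R$ and $b$ unchanged, and turns $f_*$ into $q$ independent copies.

As $q\to\infty$, we have $\varepsilon\to0$. Theorem 1, proved above for all systems satisfying (S4), identifies the limiting moments of $f$. Together with (S19), it also lets us replace $Q_N$ by $Q$.

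Next, remove the truncation. The sums (S17) converge uniformly on bounded time intervals, by Dini's theorem at equal times and Cauchy–Schwarz otherwise. By Sec. B, the solutions converge as well.

Let $\iota(t)$ be the iterated lower limit of $I(t)/(qN)$. Fatou's lemma and (S20) give $\int_0^\infty\iota\le c$. For the original equations and almost every $t$, we conclude that
$$
\begin{aligned}
\big|Q/\sigma^2-1-\mathbb E\,r_*\cdot f_*/(TN)\big|^2&\le c\,\iota,\\
\big|(T+QK\Pi)\bar f-QKy\big|^2&\le cN\iota,\\
\big\|(T+QK\Pi)\Sigma-TQK\big\|_1^2&\le cN^2\iota .
\end{aligned}\tag{S22}
$$
By (S19) and (S21), $Q\le c$, $\mathbb E|f_*|^2\le cN$, and $Q,\bar f,\Sigma$ are uniformly continuous.

**Conclusion:** Block inversion gives $\|(T+QK\Pi)^{-1}\|\le c$. Since $K(t,t)\to K_{GP}$ exponentially, the last two lines of (S22) bound the last two terms of Eq. (11). Direct calculation gives
$$QS'(Q)=\frac Q{\sigma^2}-1-\frac{\bar f_Q\cdot(y-\Pi\bar f_Q)-\operatorname{tr}\Pi\Sigma_Q}{TN}.$$
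Comparing this with the first line of (S22) bounds the remaining term.

The integrand of Eq. (11) is uniformly continuous, so it tends to zero. The rational function $QS'(Q)$ equals $-1$ at $Q=0$, and therefore has finitely many zeros, none at the origin. The bounded continuous function $Q(t)$ must converge to one of them. The limits of $\bar f$ and $\Sigma$ follow.

Finally, suppose that $P\le N$. The last term of $S$ is convex, so
$$S''(Q)\ge\frac1{Q^2}\Big[1-\Big(\frac{Q\Lambda}{T+Q\Lambda}\Big)^2\Big]>0 .$$
Hence $Q_*$ is the unique minimizer of $S$, which does not involve $\sigma_0$. On $0<Q\le c$, the same bound gives $|QS'(Q)|\ge c^{-1}|Q-Q_*|$. Equation (11) then yields $\int_0^\infty|Q(t)-Q_*|^2dt\le c$. This proves Theorem 2. ∎
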